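# The Exact Threshold for the Elementary Trapping Redundancy of $t$-Error-Correcting Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The elementary trapping redundancy of a binary linear code is the least number of rows in a parity-check matrix that avoids elementary trapping sets of size $a$ with fewer than $b$ unsatisfied checks. For $a\ge3$, we determine when minimum distance at least $2t+1$ forces this number to equal $n-k$ for all $b$. Let $a_0(t)$ be the least $a\ge3$ with $\big(1+a+\binom a2\big)^t\le2^{a(t-1)}$. If $a\ge a_0(t)$, no $t$-error-correcting code needs a redundant row, provided that $n-k\ge2300$ when $a\le4$. If $3\le a<a_0(t)$, there are infinitely many $t$-error-correcting codes that need $\Omega(n-k)$ redundant rows whenever $b\ge(n-k)/2$. These codes have high rate and are built recursively from randomly translated pieces of BCH parity-check matrices. For $a\in\{3,4\}$ and the same values of $b$, we also find the elementary trapping redundancy of random codes to within $O(\log(n-k))$, for lengths up to slightly beyond the point where redundant rows become necessary.

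**Index Terms.** BCH Codes, Elementary Trapping Sets, Intersecting Codes, Redundant Parity Checks, Trapping Redundancy.

## I. Introduction

The failures of an iterative decoder depend on the parity-check matrix that it uses. Schwartz and Vardy [1] asked how many rows are needed to remove small stopping sets, and Han and Siegel [2] bounded this number by drawing rows at random from the dual code. Ländner, Hehn, Milenkovic, and Huber [3] posed the corresponding question for trapping sets. They singled out the *elementary* ones, in which no check meets the set more than twice. For an $[n,k,d]$ code and $a\le\lfloor(d-1)/2\rfloor$, they gave a bound $m+n-k-1$ on the elementary trapping redundancy, where $m$ is a number of random rows obtained from the Lovász Local Lemma. Tsunoda and Fujiwara [4] found a gap in this use of the lemma. They proved a first-moment bound for general trapping sets, which often equals $n-k$ when $b$ is small.

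Neither paper gives a lower bound above $n-k$. The closest lower bounds known to us concern $3$-wise intersecting linear codes [5], [6]. These correspond to the case of Hamming codes with $a=3$ and $b$ unrestricted.

This work contains three results. First, we show that no redundant row is needed once $a$ reaches an explicit threshold $a_0(t)$, where $d\ge2t+1$, and where $n-k\ge2300$ is assumed if $a\le4$. Second, as our main result, we prove that the threshold is exact for every $t$. For $3\le a<a_0(t)$ and $b\ge(n-k)/2$, some codes need a number of redundant rows proportional to $n-k$. Thus, in the range $a\le t$ of [3], the bound can be replaced by $n-k$ for all $a\ge5$, while for $a=3,4$ it cannot be replaced even by $(1+o(1))(n-k)$. Third, for these two sizes and $b\ge(n-k)/2$, we show that the first-moment bound is asymptotically exact for random codes in a range of lengths.

Section II fixes the terminology. Sections III and IV contain the upper and lower bounds. Section V treats random codes and the numerical examples of [3], and Section VI lists what remains open.

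## II. Definitions and Background

All codes are binary and linear, $r=n-k$, and logarithms have base two. We write $|x|$ for the Hamming weight. A code is *$t$-error-correcting* if $d\ge2t+1$.

### A. Elementary Trapping Sets

A parity-check matrix is any matrix whose rows span the dual code. If $\mathbf H_0$ is one with $r$ rows, then those with $m$ rows are the matrices $L\mathbf H_0$ with $L:\mathbb F_2^r\to\mathbb F_2^m$ linear and injective.

**Definition II.1.** A tuple or set of vectors is *light* if the matrix having them as columns has no row of weight three or more. An *elementary $(a,b)$ trapping set* is a light set of $a$ columns with exactly $b\ge1$ rows of weight one.

**Definition II.2** ([3]). The *elementary trapping redundancy* $T^{(e)}_{a,b}(\mathcal C)$ is the least number of rows in a parity-check matrix of $\mathcal C$ with no elementary $(a,b')$ trapping set for $1\le b'<b$.

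Subsets of light sets are light. Sets of at most two columns are always light, so we take $a\ge3$.

### B. The Threshold

Put
$$V_a=1+a+\binom a2,\qquad \gamma_a=1-\frac{\log V_a}{a}.$$
A uniformly random row of length $a$ has weight at most two with probability $2^{-a\gamma_a}$. The number $\gamma_3$ is the random coding rate for $3$-wise intersecting codes [5]. Let $a_0(t)$ be the least $a\ge3$ with $t\gamma_a\ge1$, and let $a_0(1)=\infty$. Direct evaluation gives the following values.

| $a$ | 3 | 4 | 5 | 6 | 7 | 8 | 13 | 14 |
|---|---|---|---|---|---|---|---|---|
| $1/\gamma_a$ | 15.573 | 7.400 | 5 (exactly) | 3.895 | 3.268 | 2.867 | 2.007 | 1.925 |

| $t$ | 1 | 2 | 3 | 4 | 5 to 7 | 8 to 15 | $\ge16$ |
|---|---|---|---|---|---|---|---|
| $a_0(t)$ | $\infty$ | 14 | 8 | 6 | 5 | 4 | 3 |

### C. Distributions

For a distribution $\mu$, let $\mathrm H(\mu)$ be its entropy and $\mathrm{cp}(\mu)=\sum_z\mu(z)^2$ its collision probability. Thus $1/|\operatorname{supp}\mu|\le\mathrm{cp}(\mu)\le\max\mu$. For a distribution on $u$-tuples, $\mu_I$ denotes the marginal on $I\subseteq[u]=\{1,\dots,u\}$.

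The *bias* of a distribution on a binary vector space is the largest absolute expectation of a nontrivial character. It is invariant under linear isomorphisms. The bias of a set is that of its uniform distribution.

## III. Upper Bounds: A First-Moment Approach

The next theorem adapts the argument of [2], [4] to light sets and combines it with the sphere-packing bound.

**Theorem III.1.** Let $\mathcal C$ be an $[n,k,d]$ code and let $a\ge3$.

1. If $a<d$, then $T^{(e)}_{a,b}(\mathcal C)\le\max\{r,\lceil(\log n)/\gamma_a\rceil\}$ for all $b$.
2. Suppose that $d\ge2t+1$ and $a\ge a_0(t)$. If $a\le4$, suppose also that $r\ge2300$. Then some parity-check matrix with $r$ rows has no light set of $a$ or more columns. In particular, $T^{(e)}_{a,b}(\mathcal C)=r$ for all $b$.

*Proof.* We may assume $n\ge a$. Choose an injective $L:\mathbb F_2^r\to\mathbb F_2^m$ uniformly at random, and fix $a$ columns of $\mathbf H_0$ of rank $a-j$. Their image is uniform among the $\prod_{i=0}^{a-j-1}(2^m-2^i)$ matrices of size $m\times a$ with the same row space. It is therefore light with probability at most
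$$\frac{2^{(j-a\gamma_a)m}}{\prod_{i=0}^{a-j-1}(1-2^{i-m})}\le4\cdot2^{(j-a\gamma_a)m}.\tag{1}$$
If $a<d$, then $j=0$. For $m\ge\max\{r,(\log n)/\gamma_a\}$, the expected number of light $a$-sets is then at most $4/a!<1$. This proves the first claim.

For the second claim take $m=r$, and recall that $2^r\ge\sum_{i\le t}\binom ni$. By monotonicity it suffices to show that the expectation is below one for the six pairs
$$(a,t)=(3,16),\ (4,8),\ (5,5),\ (6,4),\ (8,3),\ (14,2).$$
In the first four we have $j=0$.

For $(3,16)$ and $(4,8)$, use $n\le t2^{r/t}$. The expectations are at most $2731\cdot2^{-0.00514r}$ and $683\cdot2^{-0.04r}$, and both are below one for $r\ge2300$.

For $(5,5)$, we have $\binom n5\le2^r-31$, and the left side of (1) is less than $1/(2^r-31)$.

For $(6,4)$, we have $\binom n6\le\frac{24^{3/2}}{720}\binom n4^{3/2}<\frac14\,2^{3r/2}$.

In the last two cases a light set may contain supports of codewords. These codewords are the solutions of equations of the forms $x_i=0$ and $x_i=x_{i'}$. Hence they have a basis of $j$ words with disjoint supports, of sizes $w_1,\dots,w_j\ge2t+1$. Put $w_0=a-w_1-\dots-w_j$.

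Two codewords of weight $w$ cannot share $w-t$ support positions, so there are at most $\binom n{w-t}/\binom wt\le t!\,n^{w-t}/w!$ of them. For $t=2,3$, the sphere-packing bound gives $n^t\le t!\,2^r$. The number of $a$-sets with given $w_0,\dots,w_j$ is thus at most
$$\frac{(t!)^{a/t}\,2^{(a/t-j)r}}{w_0!\cdots w_j!}.$$
Multiply by (1) and sum over the sizes. The result is at most $4\cdot6^{8/3}\cdot10/8!<1$ for $(8,3)$, and at most $4\cdot2^7(1+2^{14}+3^{14})/14!<1$ for $(14,2)$. ∎

## IV. Lower Bounds: A Recursive Construction

**Theorem IV.1.** Let $t\ge1$ and $3\le a<a_0(t)$. There is $\varepsilon>0$ such that, for infinitely many $r$, some $t$-error-correcting code $\mathcal C$ with $n-k=r$ satisfies
$$T^{(e)}_{a,b}(\mathcal C)>(1+\varepsilon)r\qquad\text{for all }b\ge r/2.$$

The proof occupies this section. Theorem III.1 indicates that the length must exceed $2^{\gamma_ar}$. Random columns with deletion give only about $2^{r/(2t-1)}$, which is too short in general. BCH codes reach $2^{r/t}$, but offer no randomness for a union bound over all maps $L$.

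We therefore translate pieces of a BCH matrix by random vectors. Each piece receives a short *tag*, which makes the translations cancel in every short linear relation. Rows that read only the tags could destroy all light sets, so the tags must themselves contain unavoidable light tuples. Such tags are constructed by induction on the size of the tuple.

### A. Two Counting Lemmas

Fix $u\ge2$. For $p\in\mathbb F_2^g$, let $\mathcal B_p$ be the set of $(z_1,\dots,z_u)\in(\mathbb F_2^g)^u$ such that $(p,z_1,\dots,z_u)$ is light. Then
$$|\mathcal B_p|=(u+1)^{|p|}\,V_u^{\,g-|p|}.$$
Let $\nu^p$ be the uniform distribution on $\mathcal B_p$. Its $g$ rows are independent and its $u$ columns are exchangeable. The conditional entropies $\mathrm H(z_i\mid z_1,\dots,z_{i-1})$ are therefore nonincreasing in $i$, which gives Han's inequality [7]:
$$\mathrm H(\nu^p_I)\ge\frac{|I|}{u}\log|\mathcal B_p|.\tag{2}$$

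**Lemma IV.2.** For every $\delta>0$ there is $\eta>0$ such that the following holds for large $g$. For every $p$ and every subspace $D\subseteq\mathbb F_2^g$ of codimension $c\le\eta g$, there is a set $Z_p\subseteq\mathcal B_p\cap D^u$ with $|Z_p|\ge2^{-uc-1}|\mathcal B_p|$ whose uniform distribution $\mu^p$ satisfies
$$\max\mu^p_I\le2^{-\mathrm H(\nu^p_I)+\delta g}\qquad\text{for all }I\subseteq[u].$$
If $u\ge3$, we may also require every tuple in $Z_0$ to have between $1$ and $0.45g$ rows of weight one.

*Proof.* Fix all entries of a tuple except $z_i$. The values of $z_i$ that put the tuple in $\mathcal B_p$ form either the empty set or a coordinate subspace. At least a fraction $2^{-c}$ of any subspace lies in $D$. Imposing the conditions $z_i\in D$ one at a time, we get
$$|\mathcal B_p\cap D^u|\ge2^{-uc}|\mathcal B_p|.$$

Under $\nu^p$, the variable $-\log\nu^p_I(z_I)$ is a sum of $g$ independent terms in $[0,u]$ and has mean $\mathrm H(\nu^p_I)$. Discard the tuples for which it falls more than $\delta g/2$ below its mean for some $I$. If $p=0$ and $u\ge3$, also discard those that violate the last requirement; here a row has weight one with probability $u/V_u\le3/7$.

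By Hoeffding's inequality, the discarded fraction of $\mathcal B_p$ is $2^{-\Omega(g)}$, uniformly in $p$. For small $\eta$ it is below $2^{-uc-1}$, and also $uc+1\le\delta g/2$. Let $Z_p$ be what remains of $\mathcal B_p\cap D^u$, and use $\mu^p\le2^{uc+1}\nu^p$. ∎

The next lemma is a multivariate form of the standard smoothing estimate for small-bias distributions; see, e.g., [8].

**Lemma IV.3.** Let $\pi_1,\dots,\pi_u$ be distributions on a binary vector space $G$, each of bias at most $Q^{-1/2}$. Let $\mu$ be a distribution on $G^u$ with
$$\mathrm{cp}(\mu_I)\le(Q/|G|)^{|I|}\qquad\text{for all nonempty }I\subseteq[u].\tag{3}$$
If $v\in G^u$ is uniform, then with probability at least $2^{-u}$ there are $x_i\in\operatorname{supp}\pi_i$ with $(x_1,\dots,x_u)+v\in\operatorname{supp}\mu$.

*Proof.* Let $\pi=\mu*(\pi_1\otimes\dots\otimes\pi_u)$. Apply Parseval's identity, grouping the characters of $G^u$ by the set $I$ of their nontrivial components. This gives
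$$|G|^u\,\mathrm{cp}(\pi)\le\sum_{I\subseteq[u]}Q^{-|I|}\,|G|^{|I|}\,\mathrm{cp}(\mu_I)\le2^u.$$
Hence $|\operatorname{supp}\pi|\ge2^{-u}|G|^u$. ∎

### B. Pieces of a BCH Matrix

Fix integers $\tau\ge1$ and $M\ge3$, and let $s$ be large in terms of both. Constants implied by $O(\cdot)$ in this section do not depend on $M$. Put
$$q=2^{Ms},\qquad U=\mathbb F_2^s,\qquad G=\mathbb F_q^\tau,\qquad g=\tau Ms,\qquad r=s+g,$$
and let $\phi(x)=(x,x^3,\dots,x^{2\tau-1})\in G$. We use two classical facts [9, Ch. 9].

- *BCH bound.* Any $2\tau$ of the vectors $\phi(x)$, $x\in\mathbb F_q^*$, are linearly independent over $\mathbb F_2$.
- *Weil–Carlitz–Uchiyama bound.* If $f\in\mathbb F_q[x]$ has odd degree, then $\big|\sum_{x\in\mathbb F_q}(-1)^{\operatorname{Tr}f(x)}\big|\le(\deg f-1)\sqrt q$.

Choose an $\mathbb F_2$-linear surjection $\Lambda:\mathbb F_q\to U$, and partition $\mathbb F_q^*$ into the sets
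$$X_e=\{x\in\mathbb F_q^*:\Lambda(x^{2\tau+1})=e\},\qquad e\in U.$$
Expand the condition defining $X_e$ in characters. The second fact then shows that $\sum_{x\in X_e}\chi(\phi(x))$ is within $2\tau\sqrt q+1$ of $q2^{-s}$ if $\chi$ is the trivial character of $G$, and within the same distance of zero otherwise. Consequently,
$$|X_e|\ge q2^{-s-1},\qquad \operatorname{bias}\phi(X_e)\le\beta:=2^{2s}q^{-1/2}.\tag{4}$$

**Lemma IV.4.** Let $0<\epsilon\le1$, and let $L:U\times G\to\mathbb F_2^m$ be linear and injective with $m\le r+\epsilon s$. After a permutation of the output coordinates and a linear identification of $G$ with $\mathbb F_2^g$, we have
$$L(e,z+\psi e)=(L'e,\,z)\qquad\text{for all }e\in U,\ z\in D.\tag{5}$$
Here $\psi:U\to G$ is linear, $L':U\to\mathbb F_2^{m-g}$ is linear and injective, and $D\subseteq G$ is a subspace of codimension at most $m-g\le(1+\epsilon)s\le2s$.

*Proof.* Move an information set of $L(\{0\}\times G)$ to the last $g$ positions, and use it as coordinates on $G$. Then $L(e,z)=(L_1e+L_2z,\ \psi e+z)$ for some linear maps $L_1,L_2,\psi$. Take $L'=L_1+L_2\psi$ and $D=\ker L_2$. The case $z=0$ of (5) shows that $L'$ is injective. ∎

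### C. From Tags to Codes

**Definition IV.5.** A set $E\subseteq\mathbb F_2^s$ with a coloring $\operatorname{col}$ is *$t$-separated* if every color occurs an even number of times in every relation $e_1+\dots+e_j=0$ with $e_i\in E$ and $1\le j\le2t$. Repetitions are allowed.

Property $\mathsf P(u,t)$ asserts that there is $\epsilon\in(0,1]$ such that, for infinitely many $s$, some $t$-separated $E\subseteq\mathbb F_2^s$ satisfies the following. For every injective linear $L':\mathbb F_2^s\to\mathbb F_2^{m'}$ with $m'\le(1+\epsilon)s$, there are $N=\lceil\epsilon s^3\rceil$ tuples in $E^u$ whose images under $L'$ are light and whose $uN$ entries have distinct colors.

**Proposition IV.6.** If $a\ge3$, $\gamma_a<1/t$, and $\mathsf P(a,t)$ holds, then the conclusion of Theorem IV.1 holds for $(a,t)$.

*Proof.* Take $E$ and $\epsilon$ from $\mathsf P(a,t)$, and set $\tau=t$ and $u=a$. For each color $i$, choose an independent uniform $v_i\in G$. Let $\mathbf H_0$ have the columns
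$$\big(e,\ \phi(x)+v_{\operatorname{col}(e)}\big),\qquad e\in E,\ x\in X_e.$$
Suppose that a nonempty set of at most $2t$ columns sums to zero. Their tags $e$ sum to zero, so each color occurs an even number of times and the translations cancel. The elements $x$ are distinct, so this contradicts the BCH bound. Hence $d\ge2t+1$. If the columns do not span $U\times G$, append a basis of a complement of their span. This creates no new relation and makes the rank equal to $r$.

Fix an injective $L$ with $m\le r+\epsilon s$ rows, and apply Lemma IV.4. Choose $\delta>0$ with $\gamma_a+2\delta\le1/t$. For large $M$, Lemma IV.2 applies to $D$. Together with (2), it gives
$$\mathrm{cp}(\mu^0_I)\le2^{-|I|(1-\gamma_a)g+\delta g}.$$
For large $M$, this implies (3) with $Q=\beta^{-2}=2^{g/t-4s}$.

Consider one of the $N$ tuples $(e_1,\dots,e_a)$ provided for $L'$. The vector $(v_{\operatorname{col}(e_i)}+\psi e_i)_{i\le a}$ is uniform in $G^a$. By Lemma IV.3, with probability at least $2^{-a}$ there are $x_i\in X_{e_i}$ such that the vectors
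$$z_i=\phi(x_i)+v_{\operatorname{col}(e_i)}+\psi e_i$$
form a tuple in $Z_0$. By (5), the corresponding columns of $L\mathbf H_0$ are $(L'e_i,z_i)$. They form a light set. Its number of rows of weight one is at least $1$ and at most $0.45g+2s$, which is less than $r/2$ for large $M$.

The $N$ trials use disjoint sets of colors, so they are independent. All fail with probability at most $(1-2^{-a})^{\epsilon s^3}$. There are $2^{O(r^2)}$ maps $L$, and $r=(1+tM)s$. For large $s$, some choice of the translations therefore works for all $L$. Take $\varepsilon=\epsilon/(1+tM)$. ∎

### D. Construction of the Tags

Call $(u,t)$ *extendable* if it is one of
$$(2,15),\quad(3,7),\quad(4,4),\quad(5,3),\quad(6,3),\quad(u,2)\text{ with }u\ge7.$$
The induction adds one entry to each light tuple. The new entry has tag zero and receives no random translation. It is handled by the following lemma, which is proved in Section IV-E.

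**Lemma IV.7.** Let $(u,t)$ be extendable. There is an integer $h\ge1$ such that the following holds with $\tau=h(t-1)+1$, for large $M$ and then large $s$. Identify $G$ linearly with $\mathbb F_2^g$ in any way. Let $D$ be a subspace of codimension at most $2s$, and let $P$ be one of the sets $\phi(X_e)$. Then some distribution $\mu$ supported on
$$\bigcup_{p\in P\cap D}(\mathcal B_p\cap D^u)$$
satisfies (3) with $Q=\beta^{-2h}$.

**Proposition IV.8.** If $(u,t)$ is extendable, then $\mathsf P(u,t)$ implies $\mathsf P(u+1,t)$.

*Proof.* Take $E,\epsilon$ from $\mathsf P(u,t)$ and $h,\tau,M$ from Lemma IV.7. Let $A$ be the set of sums of $h$ elements of $\phi(X_0)$, with repetitions allowed. The sum of $h$ independent uniform elements has support $A$ and bias at most $\beta^h$. With independent uniform translations $v_i\in G$, define
$$E^+=\{(e,\,z+v_{\operatorname{col}(e)}):e\in E,\ z\in A\}\ \cup\ \{(0,\phi(x)):x\in\mathbb F_q^*\setminus X_0\}.$$
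The two parts are disjoint because $0\notin E$. An element of the first part inherits the color of $e$. Each element of the second part gets a new color of its own.

We check that $E^+$ is $t$-separated. Take a relation of length at most $2t$ with $j$ terms from the first part. Projection onto $U$ shows that every old color occurs an even number of times. Thus $j$ is even and the translations cancel. If the relation has a term from the second part, then $j\le2t-2$. Its $G$-component is then a vanishing sum of at most
$$hj+2t-j\le h(2t-2)+2=2\tau$$
vectors $\phi(x)$. By the BCH bound, each $x$ occurs an even number of times. For $x\notin X_0$, this is the required statement about the new colors.

Now fix an injective $L$ with at most $r+\epsilon s$ rows, and apply Lemma IV.4. To the $N$ tuples provided for $L'$, assign distinct sets $P=\phi(X_f)$ with $f\ne0$. This is possible since $N<2^s$.

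Consider one tuple $(e_1,\dots,e_u)$. By Lemmas IV.7 and IV.3, with probability at least $2^{-u}$ there are $p\in P\cap D$ and $(z_1,\dots,z_u)\in\mathcal B_p\cap D^u$ with
$$z_i\in A+v_{\operatorname{col}(e_i)}+\psi e_i\qquad(1\le i\le u).$$
The vectors $(0,p)$ and $(e_i,z_i+\psi e_i)$ lie in $E^+$. By (5), their images are $(0,p)$ and $(L'e_i,z_i)$, which form a light $(u+1)$-tuple.

The trials are independent, and the resulting tuples use distinct colors. By the Chernoff bound, at least $2^{-u-1}N$ trials succeed except with probability $2^{-\Omega(s^3)}$. A union bound over $L$ proves $\mathsf P(u+1,t)$ in dimension $r$, with constant $2^{-u-1}\epsilon/(1+\tau M)^3$. ∎

*Proof of Theorem IV.1.* Property $\mathsf P(2,15)$ holds because every pair is light: take the columns of a long $15$-error-correcting BCH parity-check matrix, each with its own color. Also, $\mathsf P(u,t)$ implies $\mathsf P(u,t')$ for $t'\le t$. Proposition IV.8 now gives, in turn,
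$$\mathsf P(3,15),\quad\mathsf P(4,7),\quad\mathsf P(5,4),\quad\mathsf P(6,3),\quad\mathsf P(7,3),\quad\mathsf P(a,2)\text{ for all }a\ge8.$$
By the table of $a_0(t)$, this covers every pair with $3\le a<a_0(t)$. Such pairs satisfy $\gamma_a<1/t$, so Proposition IV.6 applies. ∎

### E. Proof of Lemma IV.7

Put $\lambda=h/\tau$, so that $Q=2^{\lambda g-4hs}$. It suffices to prove
$$-\frac1g\log\mathrm{cp}(\mu_I)>|I|(1-\lambda)\qquad(I\ne\emptyset)\tag{6}$$
with a fixed positive margin, up to errors $\delta+O(1/M)$. We then choose $\delta$ in Lemma IV.2 small and $M$ large.

*Step 1: vectors of small weight in $P\cap D$.* We use a moment argument of the kind that bounds the covering radius in terms of the dual distance [10]. Let $y(p)=\sum_j(-1)^{p_j}=g-2|p|$. For an integer $0\le w\le g$, the function
$$F=\mathbf 1_D\cdot y^{2w}(y+1)$$
is a nonnegative combination of characters, whose coefficients sum to $F(0)=g^{2w}(g+1)$. To bound the coefficient of the trivial character, count the terms of $y^{2w}$ that use $w$ coordinates twice each. This gives
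$$\mathbb E_{p\in P}F(p)\ge2^{-2s}(2w-1)!!\,(g-w)^w-\beta g^{2w}(g+1).\tag{7}$$
Note that $F\le0$ wherever $y<0$.

*Step 2: the cases $u\ge4$.* Take $w=0$. For large $M$ the right side of (7) is positive, so some $p\in P\cap D$ has $|p|\le g/2$. Let $\mu=\mu^p$. By Lemma IV.2 and (2), condition (6) holds if
$$1-\frac{\log((u+1)V_u)}{2u}<\lambda.$$
For $u=4,5,6$ the left side is below $0.28$, $0.35$, $0.40$, respectively. For every $u$ it is below $1$. In each case it is less than $1/(t-1)$, which is the limit of $\lambda$ as $h\to\infty$. A large $h$ therefore works.

*Step 3: the distribution for $u=2,3$.* Take $h=1$, so that $\tau=t$, $\lambda=1/t$, and $q=2^{\lambda g}$. Define
$$\rho=\sqrt{(u+1)/V_u},\qquad\alpha=\log(1/\rho),\qquad\omega=u-(u+1)\lambda-\tfrac12\log((u+1)V_u),$$
and choose $\kappa,\theta_0$ as in the table. The last two columns are rounded.

| $(u,t)$ | $\kappa$ | $\theta_0$ | $\alpha$ | $\omega$ |
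|---|---|---|---|---|
| $(2,15)$ | $0.005$ | $0.0428$ | $0.207519$ | $0.007519$ |
| $(3,7)$ | $0.016$ | $0.076$ | $0.403677$ | $0.024894$ |

With $\mathrm e=2.718\ldots$, both rows satisfy
$$\theta_0^2<\kappa(1-\kappa/2)/\mathrm e,\qquad\kappa\log(1/\theta_0)<\lambda/2.$$
Take $w=\lfloor\kappa g/2\rfloor$. Since $(2w-1)!!\ge(2w/\mathrm e)^w$, these two inequalities and (7) give
$$\mathbb E_PF\ge2^{-2s-1}(\theta_0g)^{2w}.$$
At least a fraction $1/g$ of this amount comes from a single positive value $\theta g$ of $y$. Let
$$P'=\{p\in P\cap D:y(p)=\theta g\},\qquad|P'|=2^{(\lambda-\sigma)g}.$$
Then $|P'|/|P|\ge2^{-O(s)}(\theta_0/\theta)^{2w}$. With (4), this yields
$$\sigma\le\kappa\log(\theta/\theta_0)+O(1/M).\tag{8}$$
Let $\mu$ be the average of the distributions $\mu^p$ over $p\in P'$.

*Step 4: proper subsets $I$.* The entropy that row $j$ contributes to $\nu^p_I$ is as follows, rounded down.

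| $u$ | size of $I$ | $p_j=1$ | $p_j=0$ | right side of (6) |
|---|---|---|---|---|
| 2 | 1 | $0.918$ | $1$ | $14/15$ |
| 3 | 1 | $0.811$ | $0.985$ | $6/7$ |
| 3 | 2 | $1.5$ | $1.950$ | $12/7$ |

In each line the mean of the two entropies exceeds the last entry. Every $p\in P'$ has $|p|<g/2$, so Lemma IV.2 gives (6).

*Step 5: the full set $I=[u]$.* All elements of $P'$ have the same weight. For $p,p'\in P'$ we therefore have
$$\frac1g\log|\mathcal B_p|=\tfrac12\log((u+1)V_u)+\alpha\theta,\qquad|\mathcal B_p\cap\mathcal B_{p'}|=|\mathcal B_p|\,\rho^{|p+p'|}.$$
Since $|Z_p|\ge2^{-O(s)}|\mathcal B_p|$, it follows that
$$\mathrm{cp}(\mu)\le\frac{2^{O(s)}\,\Sigma}{|P'|^2\,|\mathcal B_p|},\qquad\Sigma=\sum_{p,p'\in P'}\rho^{|p+p'|}.$$
If $\Sigma\le2^{(\lambda-\Delta)g+O(s)}$, then (6) reduces to
$$\alpha\theta-2\sigma+\Delta>\omega.\tag{9}$$

Two estimates will establish (9). First, use (8) and minimize over $\theta>0$. For $j=1,2$ this gives
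$$\alpha\theta-j\sigma\ge\Gamma_j-O(1/M),\qquad\Gamma_j=j\kappa\log\frac{\mathrm e\,\alpha\,\theta_0\ln2}{j\kappa}.\tag{10}$$
Second, for $0<\zeta<1$, the function $\zeta^{|z|}$ is a convex combination of characters in which the trivial character has coefficient $((1+\zeta)/2)^g$. If $(1+\zeta)/2\le2^{-\lambda}$, then (4) gives
$$\sum_{p,p'\in P}\zeta^{|p+p'|}\le q^2(q^{-1}+\beta^2)\le2^{\lambda g+O(s)}.\tag{11}$$

For $u=3$, inequality (11) applies with $\zeta=\rho$, so we may take $\Delta=0$. Since $\Gamma_2>0.027>\omega$, condition (9) follows from (10).

For $u=2$, we have $\Gamma_1>0.0087$ and $\Gamma_2>0.00742$. The value $\Gamma_2$ falls just short of $\omega$, so we split $\Sigma$ into three parts.

- The pairs with $p=p'$ contribute $2^{(\lambda-\sigma)g}$.
- By the BCH bound, each nonzero vector equals $p+p'$ for at most two ordered pairs. The pairs with $0<|p+p'|\le g/200$ thus contribute at most twice the volume of a Hamming ball of radius $g/200$, which is at most $2^{0.046g+1}$.
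- For the remaining pairs, $\rho^{|p+p'|}\le(\rho/0.9)^{g/200}\,0.9^{|p+p'|}$. Since $0.95<2^{-1/15}$, inequality (11) applies with $\zeta=0.9$. These pairs contribute at most $2^{(\lambda-0.00027)g+O(s)}$.

We may therefore take $\Delta=\min\{\sigma,0.00027\}$. By (10), the left side of (9) is, up to $O(1/M)$, at least
$$\min\{\Gamma_1,\ \Gamma_2+0.00027\}>0.00769>\omega.$$
This proves Lemma IV.7 and completes the proof of Theorem IV.1. ∎

## V. Elementary Trapping Redundancy: Comparisons

### A. Random Codes

In the range $3\le a\le t$, only $a=3,4$ can require redundant rows. For these sizes, the first bound of Theorem III.1 is essentially attained near the length at which it starts to exceed $r$.

**Theorem V.1.** Let $a\in\{3,4\}$. There is $\epsilon>0$ with the following property. Let $2r\le n\le2^{(1+\epsilon)\gamma_ar}$, and let $\mathcal C$ be the kernel of a uniformly random $r\times n$ matrix $\mathbf H_0$. With probability tending to one as $r\to\infty$, every $b\ge r/2$ satisfies
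$$\max\Big\{r,\ \frac{\log n-5\log r}{\gamma_a}\Big\}\le T^{(e)}_{a,b}(\mathcal C)\le\max\Big\{r,\ \Big\lceil\frac{\log n}{\gamma_a}\Big\rceil\Big\}.$$

*Proof.* Take $\epsilon\le0.1$, so that $n\le2^{0.15r}$. With probability tending to one, $\mathbf H_0$ has rank $r$ and $d>4$. Theorem III.1 then gives the upper bound.

Put $m=\lfloor(\log n-5\log r)/\gamma_a\rfloor$. We may assume $m\ge r$. By padding with zero rows, it suffices to consider injective maps $L$ with exactly $m$ rows. Fix one. Its image $D$ has codimension at most $\epsilon m$. Apply Lemma IV.2 with $g=m$, $u=a$, and $p=0$.

The columns under $\nu^0$ are not independent, so (2) is strict by $\Omega(m)$ for every nonempty proper $I$. For small $\delta$ and $\epsilon$, these sets therefore satisfy $\mathrm{cp}(\mu^0_I)\le2^{-|I|(1-\gamma_a)m}$. For the full set,
$$\mathrm{cp}(\mu^0)=1/|Z_0|\le2\,(2^{\gamma_am}/|D|)^a.$$
Thus (3) holds on the space $D$ with $Q=2^{\gamma_am+1}\le2n/r^5$.

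Divide the columns into $r^3$ groups, each consisting of $a$ blocks of $\lfloor n/(ar^3)\rfloor$ columns, and ignore the rest. By Hoeffding's inequality, the empirical distribution of a block has bias above $Q^{-1/2}$ with probability $2^{-\Omega(r^2)}$. Translating the blocks by independent uniform vectors does not change their joint distribution.

By Lemma IV.3, each group therefore contains a tuple that $L$ maps into $Z_0$ with probability at least $2^{-a-1}$. Such a tuple is an elementary $(a,b')$ trapping set with $1\le b'\le0.45m<r/2$. The groups are independent, and a union bound over at most $2^{rm}$ maps finishes the proof. ∎

### B. The Margulis and Projective Geometry Codes

If the dual code contains the all-one word, then a basis containing that word has no light triple. In that case $T^{(e)}_{a,b}=r$ for all $a\ge3$ and all $b$. This happens whenever some parity-check matrix has only odd column weights, since its rows then sum to the all-one word. The observation settles every elementary example tabulated in [3]. The Margulis values also follow from the table in [4].

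| Code | Column weight | Standard Local Lemma bounds in [3] | Exact value |
|---|---|---|---|
| Margulis $[2640,1320]$ | 3 | 1336 to 1351 | 1320 |
| $\mathrm{PG}(2,16)$ | 17 | 161, 175 | 82 |
| $\mathrm{PG}(2,32)$ | 33 | 358, 531 | 244 |

The same observation shows how sensitive the parameter is. The codes of Theorem IV.1 need $\Omega(r)$ redundant rows, while their even-weight subcodes need none.

## VI. Conclusions

For every $a\ge3$ and $t\ge1$, we decided whether all $t$-error-correcting codes with large $n-k$ can avoid elementary trapping sets of size $a$ without redundant rows. They can exactly when $a\ge a_0(t)$. Otherwise, some of them need a number of redundant rows at least proportional to $n-k$.

Three questions remain open. The constant in Theorem IV.1 is small, and we have not determined the worst-case ratio $T^{(e)}_{a,b}/(n-k)$. The matrices of Theorem III.1 are typically dense, so a limit on the row weights may change the threshold. Finally, the assumption $d\ge2t+2$ may allow a lower threshold than $d\ge2t+1$. For example, under the sole assumption $a<d$ used in [4], our theorems show that redundant rows are sometimes necessary for $3\le a\le6$ and never for $a\ge8$. For $a=7$ the answer depends only on the case $d=8$, which we have not settled.

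## References

[1] M. Schwartz and A. Vardy, "On the stopping distance and the stopping redundancy of codes," *IEEE Trans. Inf. Theory*, vol. 52, pp. 922–932, 2006.

[2] J. Han and P. H. Siegel, "Improved upper bounds on stopping redundancy," *IEEE Trans. Inf. Theory*, vol. 53, pp. 90–104, 2007.

[3] S. Ländner, T. Hehn, O. Milenkovic, and J. B. Huber, "The trapping redundancy of linear block codes," *IEEE Trans. Inf. Theory*, vol. 55, pp. 53–63, 2009; arXiv:cs/0701006.

[4] Y. Tsunoda and Y. Fujiwara, "Probabilistic bounds on the trapping redundancy of linear codes," in *Proc. IEEE Int. Symp. Inf. Theory*, 2016; arXiv:1604.00761.

[5] G. D. Cohen and G. Zémor, "Intersecting codes and independent families," *IEEE Trans. Inf. Theory*, vol. 40, pp. 1872–1881, 1994.

[6] R. Ahlswede and H. Aydinian, "On generic erasure correcting sets and related problems," arXiv:1108.1161, 2011.

[7] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Information and Control*, vol. 36, pp. 133–156, 1978.

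[8] Y. Dodis and A. Smith, "Entropic security and the encryption of high entropy messages," in *Proc. Theory of Cryptography Conference*, 2005.

[9] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*. North-Holland, 1977.

[10] A. Tietäväinen, "An upper bound on the covering radius as a function of the dual distance," *IEEE Trans. Inf. Theory*, vol. 36, pp. 1472–1474, 1990.
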